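# PROPER EFFICIENCY WITHOUT SEPARATING HYPERPLANES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Geoffrion proved that, for finitely many concave criteria on a convex set, a point is properly efficient exactly when it maximizes a weighted sum with strictly positive weights. We obtain the weights directly. Proper efficiency makes a certain set of changes in the criteria compact. If $w$ maximizes $\prod_i(1+z_i)$ on that set, then the numbers $1/(1+w_i)$ are the required weights. No separation theorem or theorem of the alternative is used. We also prove all the implications of Geoffrion's Comprehensive Theorem, each under its original concavity, differentiability, and constraint qualification assumptions. The one further tool needed for these, a classical multiplier lemma, is proved by a short induction.

## I. INTRODUCTION

Let $f=(f_1,\dots,f_p)$ be real-valued criteria, all to be maximized over a set $X\subseteq R^n$. Inequalities between vectors are componentwise. A point $\bar x\in X$ is *efficient* if no $x\in X$ has $f(x)\ge f(\bar x)$ and $f(x)\ne f(\bar x)$. Geoffrion [7] singled out the efficient points with bounded trade-offs and related them to weighted sums and to the conditions of Kuhn and Tucker [9].

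The proofs of this relation known to us obtain the weights from a separating hyperplane, either directly or through a theorem of the alternative. Here the weights are the gradient of a sum of logarithms at its maximum, so they are positive from the start. The device is borrowed from bargaining theory and finance. Its sources, and the closest earlier proofs, are discussed in Sec. III. The theorems themselves are Geoffrion's, and no cited result is used in proving them.

### PROPER EFFICIENCY

Throughout, $\bar x\in X$ is the point under study, and
$$d(x)=f(x)-f(\bar x).$$

**Definition** [7]. An efficient point $\bar x$ is *properly efficient*, with constant $M>0$, if whenever $x\in X$ and $d_i(x)>0$ there is an index $j$ with $d_j(x)<0$ and $d_i(x)\le -M\,d_j(x)$.

Only the largest gain and the largest loss matter. We therefore put
$$\varphi_M(z)=\max_i z_i+M\min_i z_i,\qquad z\in R^p .$$
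This function is continuous, positively homogeneous, and nondecreasing in each coordinate.

> **Lemma 1.** The point $\bar x$ is properly efficient with constant $M$ if and only if $\varphi_M(d(x))\le0$ for all $x\in X$.

*Proof:* Let $z=d(x)$. If $\max_i z_i\le0$, the inequality holds and the definition asks nothing of $x$. If $\max_i z_i>0$, the trade-off condition at $x$ amounts to $\max_i z_i\le -M\min_i z_i$. This inequality forces $\min_i z_i<0$, so it also ensures that $x$ does not dominate $\bar x$. ∎

### CHARACTERIZATION

Let $\Lambda^+$ be the set of $\lambda\in R^p$ with positive components summing to 1. The weighted problem is

$$(P_\lambda)\qquad \text{maximize } \lambda\cdot f(x)\ \text{ over } x\in X.$$

Thus $\bar x$ solves $(P_\lambda)$ exactly when $\lambda\cdot d\le0$ on $X$. Rescaling positive weights does not change the solutions.

> **Theorem 1.** If $\bar x$ solves $(P_\lambda)$ for some $\lambda\in\Lambda^+$, then $\bar x$ is properly efficient.

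*Proof:* Take $0<\delta<\min_i\lambda_i$ and $M=(1-\delta)/\delta$. The average $\lambda\cdot z$ puts weight at least $\delta$ on a largest coordinate of $z$. Hence
$$\lambda\cdot z\ \ge\ \delta\max_i z_i+(1-\delta)\min_i z_i\ =\ \delta\,\varphi_M(z).$$
Put $z=d(x)$ and apply Lemma 1. ∎

> **Theorem 2.** Suppose that $X$ is convex and each $f_i$ is concave on $X$. Then $\bar x$ is properly efficient if and only if it solves $(P_\lambda)$ for some $\lambda\in\Lambda^+$.

*Proof:* Theorem 1 gives one direction. For the other, let $\bar x$ be properly efficient with constant $M$. Let $K$ be the closure of the set of finite sums $\sum_k t_k\,d(x_k)$ with $t_k>0$ and $x_k\in X$. By concavity, such a sum is at most $T\,d(\sum_k t_kx_k/T)$, where $T=\sum_k t_k$. Lemma 1 and the three properties of $\varphi_M$ therefore give $\varphi_M\le0$ on $K$.

It follows that the closed set
$$B=\{z\in K: z_i\ge-1\text{ for all }i\}$$
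lies in $[-1,M]^p$. It also contains $0=d(\bar x)$. So $\prod_i(1+z_i)$ attains a maximum on $B$, at some point $w$. The maximum is at least 1, so every $1+w_i$ is positive.

For any $x\in X$, the point $w+t\,d(x)$ lies in $K$ for all $t\ge0$, and hence in $B$ for small $t\ge0$. The logarithm of the product must then have a nonpositive derivative at $t=0$:
$$\sum_{i=1}^p\frac{f_i(x)-f_i(\bar x)}{1+w_i}\le0 .$$
Normalizing the positive weights $1/(1+w_i)$ gives $\lambda$. ∎

## II. THEORY

Geoffrion's Comprehensive Theorem relates six problems. Whenever Problem 3, 4, or 5 is involved, the functions are defined on $R^n$ and $X=\{x:g(x)\ge0\}$, where $g=(g_1,\dots,g_m)$ and $m=0$ is allowed. Problems 3 and 4 presuppose that the functions are differentiable. We write
$$J=\{j:g_j(\bar x)=0\},\qquad L(x)=\lambda\cdot f(x)+y\cdot g(x).$$
Each problem asks for a point $\bar x\in X$, together with any multipliers it mentions.

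**Problem 1.** $\bar x$ is properly efficient.

**Problem 2.** $\bar x$ is properly efficient relative to $X\cap N$, for some neighborhood $N$ of $\bar x$.

**Problem 3.** No $u\in R^n$ satisfies
$$\nabla f_i(\bar x)\cdot u\ge0\quad(1\le i\le p),\qquad \nabla g_j(\bar x)\cdot u\ge0\quad(j\in J)\tag{1}$$
with at least one of the first $p$ inequalities strict.

**Problem 4.** $\lambda\in\Lambda^+$, $y\ge0$, $y\cdot g(\bar x)=0$, and $\nabla L(\bar x)=0$.

**Problem 5.** $\lambda\in\Lambda^+$, $y\ge0$, $y\cdot g(\bar x)=0$, and $\bar x$ maximizes $L$ over $R^n$.

**Problem 6.** $\lambda\in\Lambda^+$, and $\bar x$ solves $(P_\lambda)$.

The following assumptions are invoked as needed.

**Assumption C.** The $f_i$ and $g_j$ are concave. (If $X$ is not given by constraints, it is convex.)

**Assumption D.** The $f_i$ and $g_j$ are continuously differentiable.

**Assumption Q₁.** Some $\hat x\in X$ has $g_j(\hat x)>0$ for every $g_j$ that is not affine.

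**Assumption Q₂** (Kuhn–Tucker). If $\nabla g_j(\bar x)\cdot u\ge0$ for all $j\in J$, then there is a differentiable arc $x(t)\in X$, $0\le t\le1$, with $x(0)=\bar x$ and $x'(0)=\alpha u$ for some $\alpha>0$.

An arrow $j\to k$ means that a solution of Problem $j$ yields a solution of Problem $k$, with the same values of the unknowns they share.

> **Theorem (Comprehensive).** The following twelve implications hold under the assumptions shown.
>
> | Part | Implications |
> |---|---|
> | A | $6\to1$; under C, $1\to6$ |
> | B | $5\to6$; under C and Q₁, $6\to5$; under D, $5\to4$; under C, $4\to5$ |
> | C | $1\to2$; under C, $2\to1$ |
> | D | $3\to4$; $4\to3$ |
> | E | under D and Q₂, $2\to3$; under C, $3\to2$ |

These are the implications of [7, Appendix A], under the same letters. The proof is in Appendix A below. Composing arrows gives three corollaries.

> **COR 1.** Under D and Q₂, $2\to4$.
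>
> **COR 2.** Under C and Q₁, Problems 1, 2, 5, and 6 are solved by the same points $\bar x$.
>
> **COR 3.** Under C, D, and one of Q₁, Q₂, all six problems are solved by the same points $\bar x$.

Corollary 1 gives a necessary condition only. Its converse fails for $p=1$, $m=0$, $f(x)=x^3$, $\bar x=0$.

## III. DISCUSSION

The proof of Theorem 2 also bounds the weights. Since $sw\in B$ for $s$ near 1, differentiation at $s=1$ gives $\sum_i w_i/(1+w_i)=0$. The numbers $1/(1+w_i)$ therefore sum to $p$. As $w_i\le M$, the normalized weights satisfy
$$\lambda_i=\frac1{p(1+w_i)}\ge\frac1{p(1+M)} .$$
The same lower bound can be read from the weights constructed in [7].

### COMPARISON WITH EARLIER PROOFS

Geoffrion uses the theorem of Fan, Glicksberg, and Hoffman [6]: if finitely many concave functions on a convex set are nowhere all positive, then some convex combination of them is nowhere positive. He applies it to $p$ systems and adds the results. Benson [3] characterizes proper efficiency by a closed cone of changes in the criteria, which in the concave case can be strictly separated from the orthant.

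The shortest earlier route we know goes through the polyhedral cones of Podinovskii and Nogin [12]; see Weidner [14, Sec. 4]. In our notation, the $p$ concave functions $\sum_i d_i+pM\,d_j$ are nowhere all positive, so one application of [6] suffices.

That argument is very brief if [6] is taken as given, but the existence of the weights is then left to [6]. The usual proof of [6] forms a convex set of outcomes, separates it from an orthant, and checks the signs of the normal. The separation in turn needs a nearest-point argument, followed by a limiting argument because the two sets touch. Our proof of Theorem 2 replaces this whole chain by one maximization over a compact set and one derivative. This is the sense in which it is simpler.

The rest of the theory also shortens. The implication $2\to3$ occupies the longest proof in [7], using the mean value theorem, subsequences, and divergent ratios. Here it is a single passage to the limit in Lemma 1. The implication $2\to1$ no longer depends on Theorem 2. The two forms of the Farkas–Minkowski theorem quoted in [7] are replaced by Lemma 2, which is proved in full.

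The ingredients have the following sources.

- Lemma 1 restates the cone description in [14, Proposition 6], which is already implicit in Geoffrion's $p$ systems.
- The cone $K$ is a variant of Benson's. The boundedness of $B$ is the idea behind the super efficiency of Borwein and Zhuang [5].
- The product is that of Nash [11]. Obtaining positive prices as marginal utilities at an optimum, in place of a separation argument, is Rogers's method [13] in arbitrage theory. The logarithmic case is Long's numeraire portfolio [10]. We have not seen this method applied to Geoffrion's theorem.
- Lemma 2 is classical (see [4]). Its one-constraint case is the usual one-dimensional step of the Hahn–Banach argument. Related inductions are given by Bartl [1] for linear inequalities and by Basu, Martin, and Ryan [2] under the strict Slater condition.
- Summing the criteria in the proof of $3\to4$ is a standard device for linear problems; compare Isermann [8].

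### CONCLUSION

Proper efficiency is a single inequality that survives scaling and limits. For concave criteria on a convex set, this inequality provides the compactness needed to maximize a product, and the first-order condition at the maximum is the weighted-sum characterization. For differentiable problems satisfying Q₂, the same inequality passes to directional derivatives and leads to the Kuhn–Tucker conditions with positive weights.

## Appendix A

### PROOF OF THE COMPREHENSIVE THEOREM

Two implications use the following lemma, which is proved in Appendix B.

> **Lemma 2.** Let $h,g_1,\dots,g_m$ be real-valued concave functions on an affine subspace $A\subseteq R^n$. Suppose that some $\hat x\in A$ satisfies $g(\hat x)\ge0$, with $g_j(\hat x)>0$ whenever $g_j$ is not affine on $A$. If $h\le0$ on $\{x\in A:g(x)\ge0\}$, then $h+y\cdot g\le0$ on $A$ for some $y\ge0$.

**A.** These implications are Theorems 1 and 2.

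**B.** For $5\to6$, every $x\in X$ satisfies $\lambda\cdot f(x)\le L(x)\le L(\bar x)=\lambda\cdot f(\bar x)$.

For $6\to5$, Assumptions C and Q₁ allow us to apply Lemma 2 to $h=\lambda\cdot d$ on $R^n$. It gives $y\ge0$ with $L(x)\le\lambda\cdot f(\bar x)$ for all $x$. At $x=\bar x$ this says $y\cdot g(\bar x)\le0$. Hence $y\cdot g(\bar x)=0$, and $\bar x$ maximizes $L$.

For $5\to4$, the gradient vanishes at an unconstrained maximum. For $4\to5$, the concavity of $L$ gives $L(x)-L(\bar x)\le\nabla L(\bar x)\cdot(x-\bar x)=0$.

**C.** For $1\to2$, take $N=R^n$.

For $2\to1$, let $M$ be the constant on $X\cap N$, and let $x\in X$. For small $t>0$, the point $x_t=\bar x+t(x-\bar x)$ lies in $X\cap N$, and $t\,d(x)\le d(x_t)$ by concavity. Thus
$$t\,\varphi_M(d(x))\le\varphi_M(d(x_t))\le0,$$
and Lemma 1 applies.

**D.** For $3\to4$, the linear function $h(u)=\sum_i\nabla f_i(\bar x)\cdot u$ is zero on the solutions of (1). Apply Lemma 2 to $h$ and the linear constraints (1), with $A=R^n$ and $\hat x=0$. We obtain $v_i\ge0$ and $y_j\ge0$ such that
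$$\Big[\sum_i(1+v_i)\nabla f_i(\bar x)+\sum_{j\in J}y_j\nabla g_j(\bar x)\Big]\cdot u\le0\qquad\text{for all }u\in R^n.$$
So the bracket vanishes. Put $y_j=0$ for $j\notin J$, and divide by $\sum_i(1+v_i)$.

For $4\to3$, the condition $y\cdot g(\bar x)=0$ forces $y_j=0$ for $j\notin J$. If $u$ satisfies (1), then $0=\nabla L(\bar x)\cdot u$ is a sum of nonnegative terms. Each $\lambda_i$ is positive, so each $\nabla f_i(\bar x)\cdot u$ is zero.

**E.** For $2\to3$, let $u$ satisfy (1), and put $z_i=\nabla f_i(\bar x)\cdot u\ge0$. Take the arc $x(t)$ supplied by Q₂. By Lemma 1 on $X\cap N$, we have $\varphi_M(d(x(t)))\le0$ for small $t>0$. Dividing by $\alpha t$ and letting $t\downarrow0$ gives $\varphi_M(z)\le0$. Since $z\ge0$, this forces $z=0$.

For $3\to2$ under C, follow $3\to4\to5\to6\to1\to2$. ∎

## Appendix B

### PROOF OF THE MULTIPLIER LEMMA

We first treat one constraint.

> (∗) Let $a,b$ be real-valued concave functions on a convex set $S$. If $b>0$ somewhere, and $a\le0$ wherever $b\ge0$, then $a+tb\le0$ on $S$ for some $t\ge0$.

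Put
$$t=\inf\{-a(x)/b(x): x\in S,\ b(x)>0\},$$
which is finite and nonnegative. Then $a+tb\le0$ wherever $b\ge0$.

Now suppose $b(x')<0$, and take any $x$ with $b(x)>0$. At the convex combination of $x'$ and $x$ with weights proportional to $b(x)$ and $-b(x')$, concavity gives $b\ge0$, and hence $a\le0$. By the concavity of $a$,
$$b(x)a(x')-b(x')a(x)\le0,\qquad\text{that is,}\qquad \frac{a(x')}{-b(x')}\le\frac{-a(x)}{b(x)} .$$
Taking the infimum over $x$ gives $a(x')+tb(x')\le0$. This proves (∗).

We prove Lemma 2 by induction on $m$, for all $A$ and $h$ at once. The case $m=0$ is trivial. For $m\ge1$, let
$$S=\{x\in A:g_j(x)\ge0\text{ for all }j<m\}.$$

*Case 1: $g_m>0$ somewhere on $S$.* By (∗), $h+tg_m\le0$ on $S$ for some $t\ge0$. Apply the induction hypothesis to the concave function $h+tg_m$.

*Case 2: $g_m\le0$ on $S$.* Then $g_m(\hat x)=0$, so $g_m$ is affine, and $A_0=\{x\in A:g_m(x)=0\}$ is an affine subspace containing $\hat x$. Apply the induction hypothesis to $g_m$ on $A$ and to $h$ on $A_0$. It gives $v_j,w_j\ge0$ with
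$$G=g_m+\sum_{j<m}v_jg_j\le0\ \text{ on }A,\qquad H=h+\sum_{j<m}w_jg_j\le0\ \text{ on }A_0 .$$

If $H\le0$ on all of $A$, we are done. Otherwise the convex set $U=\{x\in A:H(x)>0\}$ is nonempty and misses $A_0$. So there is a sign $\sigma=\pm1$ with $\sigma g_m<0$ on $U$. Thus $H\le0$ wherever $\sigma g_m\ge0$, and $\sigma g_m$ is positive at $2\hat x-x$ for any $x\in U$.

By (∗), $H+t\sigma g_m\le0$ on $A$ for some $t\ge0$. Adding $tG$ gives
$$h+\sum_{j<m}(w_j+tv_j)\,g_j+t(1+\sigma)\,g_m\le0\quad\text{on }A,$$
and all the multipliers are nonnegative. ∎
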